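# The Exact Gain of Latent-Space Importance Weighting under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao et al. (2026) estimate importance weights in a $d$-dimensional sufficient representation of $p$-dimensional inputs, and obtain upper bounds in which $d$ replaces $p$. We determine how much this can gain over the best original-space weights, for a known source covariate law and equal source and target sample sizes. Suppose the representation belongs to an arbitrary class of polynomially many nonlinear maps, and the original and latent density ratios have smoothness $\alpha$ and $\gamma$. For large $p$, and for every $p>d$ under equal smoothness, the optimal rate of original-space weighting is, up to logarithms, the latent rate with $d$ replaced by
$$d^*=p\,\frac{d+2\gamma}{p+2\alpha}\le d+2\gamma .$$
The lower bound covers all weights computed from covariates, and gives a polynomial separation from latent weighting with a learned representation. The upper bound shows that the gain stays bounded as $p$ grows. The worst-case accuracy of latent weighting with $n$ observations is reached by original-space weighting with $n^{3/2}$ observations, and the exponent $3/2$ is optimal.

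## 1 Introduction

Under covariate shift, a learner has labels from a source population and predicts in a target population with the same conditional response law. When the predictor class is misspecified, the usual correction is to weight the source loss by an estimated density ratio (Shimodaira, 2000). If the response depends only on a representation $R^*(X)\in\mathbb R^d$, the density ratio of $R^*(X)$ is enough (Stojanov et al., 2019).

Jiao, Kang, Xiang, Yang and Zhou (2026) analyze a three-stage method that learns a representation, estimates the latent ratio and fits a weighted predictor. Their main control keeps the representation but estimates the weights in the original space. With $m$ domain observations, the ratio terms in their upper bounds are $m^{-\gamma/(2\gamma+d)}$ and $m^{-\alpha/(2\alpha+p)}$, which suggests a gain that grows without limit in $p$. They also order the actual risks within a fixed predictor class, provided the weight errors are $o(n^{-1/2})$. They leave open how weight estimation affects this comparison when $m\asymp n$.

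We study this regime at the level of rates. What distinguishes the control is that its weights use neither the labels nor the selected representation. We therefore optimize over all weights with this property. Let $\beta$ be the smoothness of the response in the latent space, and put $s=\beta+\gamma$. Our contributions are as follows.

- *A lower bound for all original-space weights.* We construct at most $n$ representations on which every such rule has the rate of a $d^*$-dimensional problem. This covers domain classifiers, kernel mean matching and balancing weights.
- *A matching upper bound.* For any source law and any class of $N$ measurable maps, one set of weights attains this rate for every map in the class, up to a power of $\log(nN)$. The density ratio may depend on all $p$ coordinates.
- *A separation with a learned representation.* A three-stage method that selects the map from labeled data attains the $d$-dimensional rate. The separation therefore needs no oracle.
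- *The largest possible gain.* The ratio of the two rate exponents is less than $3/2$, and at most $5/4$ under equal smoothness. Both constants are optimal.

Table 1 summarizes the rates. The ambient rate returns when the representation class is unrestricted.

| Weights | Representation class | Exponent $\kappa$ |
|---|---|---|
| Latent, map known or learned | polynomial size | $\min\{1,\ 4s/(2s+d)\}$ |
| Original space | polynomial size | $\min\{1,\ 4s/(2s+d^*)\}$ |
| Original space | unrestricted | $\min\{1,\ 4\alpha/(2\alpha+p)\}$ |

Table 1: Optimal worst-case excess risk $n^{-\kappa}$ for constant scores, up to logarithms, under Assumptions 1 and 2.

### 1.1 Related Work

*Bilinear functionals.* With a known representation, the target mean is a bilinear functional of two $d$-dimensional functions. Its exponent $\min\{1,4s/(2s+d)\}$ is due to Robins et al. (2008, 2009). Newey and Robins (2018) and McGrath and Mukherjee (2022) study undersmoothed plug-in estimators with sample splitting. The known-map benchmark below is a version of these results and is not new.

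*Weights computed without labels.* Minimax balancing gives root-$n$ accuracy when the response class has Rademacher complexity $O(n^{-1/2})$ (Hirshberg et al., 2019; Kallus, 2020). Up to logarithms this covers $\beta>d/2$, even for an unknown source law. Our rates are new in the rougher regime, where smoothness of the ratios must be used. Bickel and Ritov (2003) ask when one function estimator can be plugged into many functionals. Cai and Low (2004) show that linear estimators of a known linear functional can be suboptimal over unions of convex sets. In our problem the functional is itself estimated from the target sample, and this produces $d^*$.

*Tools.* The selection step in Proposition 4 follows the pairwise comparisons of Cai and Low (2004). The upper bound uses multiplicative weights over constraints (Clarkson, 1995; Freund and Schapire, 1997). We add a spectral construction that handles noncommuting projections, and a nested schedule that keeps the sample cost polylogarithmic.

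### 1.2 Outline

Section 2 defines the model and the weighting rules. Section 3 states the rates, Section 4 compares them, and Section 5 discusses the limitations. The remaining proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notation.* For $a>0$, $\|f\|_{C^a}$ is the usual Hölder norm on the unit cube, using derivatives through order $\lceil a\rceil-1$. The norm $\|f\|_{C^0}$ is the supremum norm of a measurable function. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_{\mathcal S})$, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ depend only on the dimensions, the smoothness indices and the predictor class.

*Representations.* The source covariate law $P_{\mathcal S}$ on $[0,1]^p$ is arbitrary and known. It is also known in the fitted-risk example of Jiao et al. (2026, Section 4.4). Let $\mathcal F$ be a known class of $N$ measurable maps $[0,1]^p\to[0,1]^d$. Write $r^*=dP_{\mathcal T}/dP_{\mathcal S}$. The latent ratio of $R\in\mathcal F$ satisfies
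$$r_R(R(X))=\mathbb E_{\mathcal S}[r^*(X)\mid R(X)].$$

**Assumption 1.** Fix $\alpha\ge0$ and $\beta,\gamma>0$. The unknown triple $(R^*,\eta,r^*)$ satisfies the following conditions.

1. $R^*\in\mathcal F$, and $P(Y=1\mid X)=\eta(R^*(X))$ in both domains, with $1/4\le\eta\le3/4$ and $\|\eta\|_{C^\beta}\le2$.
2. $1/2\le r^*\le3/2$ and $\|r^*\|_{C^\alpha}\le2$.
3. For every $R\in\mathcal F$, $r_R$ has a version with values in $[1/2,3/2]$ and $\|r_R\|_{C^\gamma}\le2$.

Denote this model by $\mathcal P(P_{\mathcal S},\mathcal F)$. The indices $\alpha,\beta,\gamma$ correspond to $\beta_\Phi,\beta_{\mathcal H},\beta_{\ddot\Phi}$ in Jiao et al., since taking logarithms or log-odds changes only the radii. Part 3 imposes their uniform regularity on every map that the first stage may return. When $\alpha=0$, the original ratio is only required to be bounded.

**Assumption 2.** $d<p$ and $\alpha(d+2\gamma)\le\min\{\beta,\gamma\}(p+2\alpha)$.

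This holds for all large $p$. It holds for every $p>d$ if $\alpha=0$ or $\alpha=\beta=\gamma$. For $\gamma\le\beta$ it reads $p\gamma\ge d\alpha$, whose strict form is the criterion of Jiao et al. for an improved ratio term. In terms of $d^*$, the inequality is equivalent to
$$d^*\ge d+2(\gamma-\beta)_+ .\tag{1}$$

### 2.2 Weighting Rules and Weighted Prediction

We observe $n\ge3$ labeled source pairs $(X_i,Y_i)$ and $n$ target covariates $X_j^{\mathcal T}$, all independent. Put $L=\log(nN)$.

**Definition 3.** An *original-space rule* returns real weights $w_1,\dots,w_n$ as a function of all source and target covariates, $P_{\mathcal S}$, $\mathcal F$ and an independent random seed.

Such a rule can simulate further source covariates, so the definition includes the original-space domain classifier of Jiao et al.

We use their fixed predictor class $h_\theta(u)=\theta^\top z(u)$, evaluated at $U=R^*(X)$, with $\theta$ in a compact convex set $\Theta$. We assume $z\in C^\beta$ and $\mathbb E_{\mathcal T}[z(U)z(U)^\top]\succeq cI$. With the logistic loss $\ell(a,y)=\log(1+e^a)-ya$, let $\hat\theta$ be the lexicographically smallest minimizer of $\sum_iw_i\ell(h_\theta(U_i),Y_i)$. Its excess risk is
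$$\mathcal E=\mathcal R_{\mathcal T}(\hat\theta)-\min_{\theta\in\Theta}\mathcal R_{\mathcal T}(\theta),\qquad \mathcal R_{\mathcal T}(\theta)=\mathbb E_{\mathcal T}\,\ell(h_\theta(U),Y).$$
*Constant scores* means $z=1$ and $\Theta=[-1,1]$. Jiao et al. also use a constant-score class in their learnable comparison.

The benchmark has to be the best predictor in the class. Excess risk over the Bayes score is the integral of a nonnegative function of $X$, so its source and target values agree up to the overlap constants. For that benchmark, source learning already gives the target rate, and no ratio needs to be estimated.

## 3 Convergence Analysis

Throughout this section Assumption 2 holds. Define
$$\kappa_A=\min\Big\{1,\frac{4s}{2s+d}\Big\},\qquad \kappa_B=\min\Big\{1,\frac{4s}{2s+d^*}\Big\}.$$
Suprema are over $\mathcal P(P_{\mathcal S},\mathcal F)$.

### 3.1 The Rate of Latent Weights

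**Proposition 4.**

1. If $R^*$ is known, there are weights $w_i=\hat r_d(R^*(X_i))$ with $\sup\mathbb E\mathcal E\le Cn^{-\kappa_A}$.
2. For constant scores and unknown $R^*$, one can select $\hat R\in\mathcal F$ from half of the data so that latent weights $\hat r_d(\hat R(X_i))$ on the other half give $\sup\mathbb E\mathcal E\le CL^3n^{-\kappa_A}$.
3. For constant scores and every $n$, there is a pair $(P_{\mathcal S},\mathcal F)$ with $N=1$, so that $R^*$ is known, on which every rule of Definition 3 has $\sup\mathbb E\mathcal E\ge cn^{-\kappa_A}$.

The selected map in part 2 need not be sufficient. The proofs are in Appendices A.1, A.2 and A.5.

### 3.2 The Rate of Original-Space Weights

**Theorem 5 (lower bound).** For every $n$ there are a source law with bounded density and a class of at most $n$ ReLU networks such that, for constant scores, every original-space rule satisfies
$$\sup\mathbb E\mathcal E\ge\frac{c\,n^{-\kappa_B}}{\log n}.$$

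**Theorem 6 (upper bound).** For every $P_{\mathcal S}$ and every $\mathcal F$ there is an original-space rule such that, for each predictor class of Section 2.2,
$$\sup\mathbb E\mathcal E\le CL^6\,n^{-\kappa_B}.$$
If $\alpha=0$, the constant does not depend on $p$. For an infinite class, $N$ may be taken to be the size of an $L^2(P_{\mathcal S})$-net of radius $n^{-1/\min\{\beta,1\}}$ contained in $\mathcal F$.

The proofs are in Appendices A.5 and A.4, respectively.

The value of $d^*$ comes from a count. At latent resolution $\delta$, each latent ratio has about $\delta^{-d}$ unknown coefficients, forming a detail of size $\delta^\gamma$. One original ratio can carry $t$ such details, one for each of $t$ maps, as long as
$$t\,\delta^{2\gamma}\lesssim(t\,\delta^{-d})^{-2\alpha/p}.$$
Equality gives $t\delta^{-d}=\delta^{-d^*}$. A rule without labels cannot tell which detail affects the response, so it must estimate all of them. Theorem 6 shows that no class of maps forces it to estimate more.

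## 4 Comparisons

### 4.1 The Size of the Gain

**Corollary 7.** Under Assumption 2, $\kappa_A>\kappa_B$ if and only if $p\gamma>d\alpha$ and $2s<d^*$. In all cases,
$$\frac{\kappa_A}{\kappa_B}\le1+\frac{\gamma}{2(\beta+\gamma)}<\frac32 .$$
The supremum of the ratio is $3/2$. Under $\alpha=\beta=\gamma$ it is $5/4$.

*Proof.* The first statement holds because $d^*>d$ is equivalent to $p\gamma>d\alpha$. If $\kappa_B=1$, the ratio is one. Otherwise $d^*\le d+2\gamma$ gives
$$\frac{\kappa_A}{\kappa_B}=\frac{2s+d^*}{\max\{4s,2s+d\}}\le1+\frac{2\gamma}{4s}.$$
When $2s=d$, equality holds for $\alpha=0$, and in the limit $p\to\infty$ for any $\alpha$. Letting $\beta\downarrow0$, or taking $\alpha=\beta=\gamma$, gives the two suprema. ∎

Thus $n^{3/2}$ observations with original-space weights match the worst-case accuracy of $n$ observations with latent weights, in every ambient dimension. Under equal smoothness $n^{5/4}$ observations suffice, up to logarithms. The ratio of exponents in the upper bounds of Jiao et al. is $(2\beta+p)/(2\beta+d)$, which is unbounded.

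For example, take $d=4$ and $\alpha=\beta=\gamma=1$. Latent weights have rate $n^{-1}$. The best original-space weights are polynomially slower for every $p>4$, but their exponent never falls below $4/5$.

Whenever $d\le2s<d^*$, latent weighting retains a risk of order $n^{-1}$ and no original-space rule does so uniformly. In this range, estimating the weights turns the constant-factor gain of Jiao et al. into a polynomial one.

### 4.2 Unrestricted Representation Classes

**Proposition 8.** Let $\kappa_\infty=\min\{1,4\alpha/(2\alpha+p)\}$. For every $(P_{\mathcal S},\mathcal F)$, some original-space rule has $\sup\mathbb E\mathcal E\le Cn^{-\kappa_\infty}$. For every $n$ there is a pair with $\log N\le Cn^2$ on which, for constant scores, every original-space rule has $\sup\mathbb E\mathcal E\ge cn^{-\kappa_\infty}/\log n$.

Some restriction on the class is therefore necessary in Theorem 6. The proof is in Appendix A.5.

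## 5 Conclusion

Latent weighting can be polynomially better than every original-space rule, even when the representation is learned. For representation classes of polynomial size, the gain amounts to at most $2\gamma$ dimensions.

The upper bound uses a known source law and weights that may be negative or large, and we make no claim of computational efficiency. Outside Assumption 2, Theorem 6 still applies with $\alpha=0$, but we do not determine the exact exponent. Unknown source laws, nonnegative weights and the sharp dependence on $\log N$ remain open.

## Appendix A

Write $r=r^*$. A *smoother* is a finite-rank self-adjoint operator $K$ on $L^2(P_{\mathcal S})$ with $0\preceq K\preceq I$. For a finite-rank operator $M=\sum_a f_a\langle g_a,\cdot\rangle$, put $M_x=\sum_ag_a(x)f_a$. A target observation $X$ satisfies
$$\mathbb EM_X=Mr,\qquad \mathbb E\langle M_X,f\rangle^2\le\tfrac32\|M^*f\|^2.\tag{2}$$

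Let $E_R$ be conditional expectation given $R(X)$. Let $\Pi_{R,j}$ be the orthogonal projection onto the functions $q\circ R$, where $q$ is a piecewise polynomial of degree $\lceil\max\{\beta,\gamma\}\rceil$ on the dyadic cubes of side $2^{-j}$. These spaces are nested, and $\operatorname{tr}\Pi_{R,j}\le C2^{jd}$. Taylor's theorem gives, for every source law,
$$\|(I-\Pi_{R,j})(g\circ R)\|\le C2^{-j\beta}\|g\|_{C^\beta},\qquad \|(E_R-\Pi_{R,j})r\|\le C2^{-j\gamma}.\tag{3}$$
Likewise, for $D\ge1$ there is a space $V_D$ of piecewise polynomials on $[0,1]^p$ with
$$\dim V_D\le CD,\qquad \operatorname{dist}(r,V_D)\le CD^{-\alpha/p}.\tag{4}$$
For $\alpha=0$ take $V_D=\{0\}$.

### A.1 Weights from a Smoother

**Lemma 9.** Fix a smoother $K$, and take source and target samples of size at least $n'$. Let $\hat r$ be the average of the functions $K_{X_j^{\mathcal T}}$, and let $w_i=\hat r(X_i)$.

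If $|\varphi|\le1$ and $G(x)=\mathbb E[\varphi(X,Y)\mid X=x]$, the average of $w_i\varphi(X_i,Y_i)$ has mean $\langle Kr,G\rangle$ and variance at most $C(1/n'+\operatorname{tr}K/n'^2)$. Moreover,
$$\mathbb E\mathcal E\le C\Big(\frac1{n'}+\frac{\operatorname{tr}K}{n'^2}+\Delta(K)^2\Big),\qquad \Delta(K)=\sup_{\|g\|_{C^\beta}\le2}|\langle r-Kr,g\circ R^*\rangle|.$$
For constant scores the supremum may be restricted to $g\in\{1,\eta\}$.

*Proof.* Given $\hat r$, the weighted average has variance at most $\|\hat r\|^2/n'$, and (2) gives $\mathbb E\|\hat r\|^2\le C(1+\operatorname{tr}K/n')$. Its conditional mean is the average of $\langle K_{X_j^{\mathcal T}},G\rangle$. By (2), this has mean $\langle Kr,G\rangle$ and variance at most $C/n'$.

Let $\widehat{\mathcal R}$ be the weighted empirical risk and $S=\sup_\Theta|\nabla(\widehat{\mathcal R}-\mathcal R_{\mathcal T})|$. If $\theta_{\mathcal T}$ minimizes $\mathcal R_{\mathcal T}$, strong convexity of $\mathcal R_{\mathcal T}$ and optimality of $\hat\theta$ give
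$$c|\hat\theta-\theta_{\mathcal T}|^2\le\mathcal E\le S|\hat\theta-\theta_{\mathcal T}|.$$
Hence $\mathcal E\le CS^2$. This step does not require positive weights.

By Sobolev embedding on a ball containing $\Theta$, $S^2$ is at most a constant times the sum of the squared $L^2$ norms of finitely many $\theta$-derivatives of $\widehat{\mathcal R}-\mathcal R_{\mathcal T}$. Each derivative of the loss is bounded and has conditional mean $g\circ R^*$ with $\|g\|_{C^\beta}\le C$. For constant scores, $g$ is a bounded combination of $1$ and $\eta$. Apply the first assertion and integrate over $\theta$. ∎

*Proof of Proposition 4(1).* For $K=\Pi_{R^*,j}$, the function $\hat r$ depends only on $R^*(x)$. By (3), $\Delta(K)\le C2^{-js}$. Choose $2^j\asymp n^{2/(2s+d)}$. ∎

### A.2 Banded Projections and Proof of Proposition 4(2)

Projecting $r$ onto a space adapted to one map can make its latent ratio rough for another map. The next lemma prevents this.

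**Lemma 10.** Let $0\preceq B\preceq I$, and let $W_0,\dots,W_{k_0}$ be finite-dimensional subspaces. There is an orthogonal projection $K$, depending only on these objects, with
$$\operatorname{tr}K\le\sum_k\dim W_k,\qquad \operatorname{tr}(KBK)\le\sum_k2^{-k}\dim W_k,$$
and with the following property. If $\langle r,Br\rangle\le\varepsilon^2$ and $\operatorname{dist}(r,W_{k_0})^2\le2^{k_0}\varepsilon^2$, then $r-Kr=\sum_{k=0}^{k_0}\rho_k$, where
$$\rho_k\perp W_k,\qquad \|\rho_k\|^2\le2^{k+1}\varepsilon^2,\qquad \|B^{1/2}\rho_k\|^2\le2\varepsilon^2 .$$

*Proof.* Let $P_k$ be the spectral projection of $B$ on $(2^{-k-1},2^{-k}]$ for $k<k_0$, and on $[0,2^{-k_0}]$ for $k=k_0$. Let $K_k$ project onto $P_kW_k$. These spaces are mutually orthogonal. Put $K=\sum_kK_k$. The trace bounds hold because $B\preceq2^{-k}I$ on the range of $P_k$.

Set $\rho_k=P_kr-K_kr$. It lies in the range of $P_k$ and is orthogonal to $P_kW_k$, hence also to $W_k$. For $k<k_0$,
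$$\|\rho_k\|^2\le\|P_kr\|^2\le2^{k+1}\langle r,Br\rangle.$$
For $k=k_0$, we have $\|\rho_k\|=\operatorname{dist}(P_kr,P_kW_k)\le\operatorname{dist}(r,W_k)$. Finally, $\|B^{1/2}\rho_k\|^2\le2^{-k}\|\rho_k\|^2$. ∎

*Proof of Proposition 4(2).* Since $\mathcal E$ is bounded, we may assume that $L^3\le n$ and that $n$ is large. Take $\delta=2^{-j}\asymp n^{-\kappa_A/(2s)}$, and put $\Pi_R=\Pi_{R,j}$ and $F_R=E_R-\Pi_R$.

For $R,R'\in\mathcal F$, apply Lemma 10 with $B=(F_R+F_{R'})/2$, $\varepsilon=C\delta^\gamma$ and $k_0=\lceil\log_2\delta^{-2\gamma}\rceil$. Take every $W_k$ to be the sum of the ranges of $\Pi_R$ and $\Pi_{R'}$. The resulting projection $K_{R,R'}$ has trace at most $CL\delta^{-d}$. Its residual $\rho=r-K_{R,R'}r$ satisfies $\Pi_R\rho=0$ and $\|F_R\rho\|\le CL\delta^\gamma$, and likewise for $R'$.

Write $\mu(K)=\langle Kr,\eta\circ R^*\rangle$ and $q_{\mathcal T}=\mathbb E_{\mathcal T}Y$. By (3),
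$$|\mu(\Pi_{R^*})-q_{\mathcal T}|\le C\delta^s,\qquad |\mu(K_{R,R'})-q_{\mathcal T}|\le CL\delta^s\quad\text{if }R^*\in\{R,R'\}.$$

Split the first half of each sample into $\lceil CL\rceil$ blocks. On each block compute the estimator of Lemma 9 with $\varphi=y$, and let $\hat\mu(K)$ be the median. By the Chebyshev and Hoeffding inequalities, with probability at least $1-1/n$, the error is at most $CL^{3/2}\delta^s$ for all the operators $\Pi_R$ and $K_{R,R'}$. Define
$$\hat R\in\arg\min_{R}\max_{R'}|\hat\mu(\Pi_R)-\hat\mu(K_{R,R'})|.$$
On this event the criterion is at most $CL^{3/2}\delta^s$ at $R^*$, and therefore at $\hat R$. Taking $R'=R^*$ gives $|\mu(\Pi_{\hat R})-q_{\mathcal T}|\le CL^{3/2}\delta^s$. Also $\langle r-\Pi_{\hat R}r,1\rangle=0$. Apply Lemma 9 to $\Pi_{\hat R}$ on the second half of the data. ∎

### A.3 A Smoother That Works on Average

In this subsection and the next we assume $\beta\le d/2$. If $\beta>d/2$, replace $(\alpha,\beta)$ by $(0,d/2)$. This enlarges the model, up to a constant in the radius, and both choices have $\kappa_B=1$.

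Let $\delta=2^{-j_0}$ be the smallest power of two that is at least $n^{-\kappa_B/(2s)}$. Put
$$J=\delta^{-d},\qquad D=\delta^{-d^*},\qquad t=D/J\ge1.$$
The definitions of $d^*$ and $\kappa_B$ give the first three relations below. The last follows from the third and (1).
$$D^{-2\alpha/p}=t\delta^{2\gamma},\qquad \delta^{-2s}\le n,\qquad D\le n^2\delta^{2s},\qquad \delta^{-2\gamma-d/2}\le n.\tag{5}$$

Let $F_R=E_R-\Pi_{R,j_0}$. On the index set $\mathcal I=\mathcal F\times\{0,\dots,j_0,\infty\}$ define
$$v_{R,j}(K)=\frac{\|\Pi_{R,j}(I-K)r\|}{\delta^s2^{j\beta}}\quad(j\le j_0),\qquad v_{R,\infty}(K)=\frac{\|F_RKr\|}{\delta^\gamma}.$$
These functions are convex in $K$, and they are at most $2\sqrt n$ on smoothers. Decompose $g\circ R^*$ along $\Pi_{R^*,0}$, the differences $\Pi_{R^*,j}-\Pi_{R^*,j-1}$, and $F_{R^*}$. By (3),
$$\Delta(K)\le CL\delta^s\Big(1+\max_{\iota\in\mathcal I}v_\iota(K)\Big).\tag{6}$$

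For a large constant $C_0$, let $\mathcal K$ be the convex set of smoothers with
$$\operatorname{tr}K\le C_0D,\qquad \max_R\|F_RK\|_{\rm HS}^2\le C_0LJ,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 11.** For every probability vector $\pi$ on $\mathcal I$ there is $K_\pi\in\mathcal K$ such that $\sum_\iota\pi_\iota v_\iota(K_\pi)\le CL$ for every $r$ in the model.

*Proof.* Fix an auxiliary probability vector $\pi'$ on $\mathcal F$, and put
$$A=\sum_{R}\sum_{j\le j_0}\frac{\pi_{R,j}\,\Pi_{R,j}}{\delta^{2s}2^{2j\beta}},\qquad B=\frac12\sum_R(\pi_{R,\infty}+\pi'_R)F_R .$$
Since $\beta\le d/2$, we have $\operatorname{tr}A\le CJ\delta^{-2\gamma}$. By (3), $\langle r,Br\rangle\le C\delta^{2\gamma}$.

Let $k_0=\lceil\log_2t\rceil$. Let $W_k$ be spanned by the eigenvectors of $A$ with eigenvalue greater than $2^{-k}\delta^{-2\gamma}$, and enlarge $W_{k_0}$ by $V_D$. Then $\dim W_k\le C2^kJ$ for all $k$. By (4) and (5), Lemma 10 applies with $\varepsilon=C\delta^\gamma$. Its projection satisfies
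$$\operatorname{tr}K\le CD,\qquad \sum_R\pi'_R\|F_RK\|_{\rm HS}^2\le2\operatorname{tr}(KBK)\le CLJ.\tag{7}$$

Because $\rho_k\perp W_k$, we have $\|A^{1/2}\rho_k\|^2\le2^{-k}\delta^{-2\gamma}\|\rho_k\|^2\le C$. Summing over $k$ gives
$$\|A^{1/2}(r-Kr)\|\le CL,\qquad \|B^{1/2}Kr\|\le\|B^{1/2}r\|+\sum_k\|B^{1/2}\rho_k\|\le CL\delta^\gamma .$$
Hence $\sum_\iota\pi_\iota v_\iota(K)^2\le CL^2$, and so $\sum_\iota\pi_\iota v_\iota(K)\le CL$. The operator $K$ does not depend on $r$.

It remains to remove $\pi'$. Consider the smoothers that have trace at most $CD$ and satisfy $\sum_\iota\pi_\iota v_\iota\le CL$ for all $r$ in the model. They form a convex set. By (7), every convex combination of the finitely many convex functions $\|F_RK\|^2_{\rm HS}$ is at most $CLJ$ somewhere on this set. The separation theorem in $\mathbb R^N$ gives a point of the set at which all of them are at most $2CLJ$. ∎

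### A.4 Proof of Theorem 6

We now use target data to turn the average guarantee into a guarantee for every index. The key fact is that large values of $v_\iota$ can be detected with few observations.

**Lemma 12.** Fix $K\in\mathcal K$ and $u>0$. With at most $CL^2n/u^2$ target observations, one can estimate all $v_\iota(K)$ to within $u$, with probability at least $1-n^{-2}$.

*Proof.* Let $M$ have finite rank, operator norm at most one, and $\|M\|^2_{\rm HS}\le J'$, where $J'\ge1$. From $b\ge2$ target observations form
$$Q=\frac1{b(b-1)}\sum_{i\ne j}\big\langle M_{X_i^{\mathcal T}},M_{X_j^{\mathcal T}}\big\rangle .$$
By (2) and the variance formula for U-statistics,
$$\mathbb EQ=\|Mr\|^2,\qquad \operatorname{Var}Q\le6\|Mr\|^2/b+9J'/b^2.$$
For $x\ge0$ we have $|\sqrt{Q_+}-x|\le\min\{|Q-x^2|/x,\ |Q-x^2|^{1/2}\}$. Chebyshev's inequality therefore gives
$$\big|\sqrt{Q_+}-\|Mr\|\big|\le CJ'^{1/4}b^{-1/2}$$
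with probability at least $3/4$.

Taking a median of $\lceil CL\rceil$ repetitions, accuracy $e\le2$ with failure probability $n^{-2}/|\mathcal I|$ costs at most $CL\sqrt{J'}/e^2$ observations. Accuracy $e>2$ needs no observations, since $\|Mr\|\le3/2$.

For $v_{R,j}$, take $J'=C2^{jd}$ and $e=u\delta^s2^{j\beta}$. For $v_{R,\infty}$, take $J'=C_0LJ$ and $e=u\delta^\gamma$. In both cases the cost is at most
$$CL^2u^{-2}\max\{\delta^{-2s},\delta^{-2\gamma-d/2}\}\le CL^2n/u^2$$
by (5). The same observations serve all indices. ∎

*The procedure.* Put
$$q=8\lceil\log_2|\mathcal I|\rceil,\qquad T=q^2/2,\qquad u_k=C_1L^2q^k,$$
where $C_1$ is a large constant. Then $8\le q\le CL$. Let $k_1\le CL$ be the least $k\ge0$ with $u_k\ge2\sqrt n$.

For a nonnegative vector $\nu$ on $\mathcal I$ of total mass $k+1$, define $\mathsf P_k(\nu)$ recursively. At level $k_1$ it returns the operator $K_{\nu/(k_1+1)}$ of Lemma 11. At level $k<k_1$ it gives every index weight one and repeats the following steps for $\tau=1,\dots,T$.

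1. Let $\pi^\tau$ be the normalized weights, and compute $K^\tau=\mathsf P_{k+1}(\nu+\pi^\tau)$.
2. Use a fresh target batch and Lemma 12 to estimate each $v_\iota(K^\tau)$ to within $u_k/16$. Round to a multiple of $u_k/16$ and truncate to $[0,u_{k+1}]$. Call the result $\hat v_\iota^\tau$.
3. Multiply the weight of $\iota$ by $2^{\hat v^\tau_\iota/u_{k+1}}$.

It then returns $T^{-1}\sum_\tau K^\tau$. Let $\hat K$ be the output of $\mathsf P_0$ at the uniform vector. Every operator produced lies in $\mathcal K$. Because of the rounding, only finitely many operators can occur, so $\hat K$ is measurable.

*Sample cost.* Level $k$ uses $T^{k+1}$ batches. The total number of observations is at most
$$\sum_{k\ge0}T^{k+1}\frac{CL^2n}{u_k^2}\le\frac{CTn}{C_1^2L^2}\sum_{k\ge0}2^{-k}\le\frac n3$$
when $C_1$ is large. There are at most $n$ nonempty batches. Hence all estimates have their stated accuracy with probability at least $1-1/n$.

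*Correctness.* On this event, we claim that the output $K$ of every call $\mathsf P_k(\nu)$ satisfies
$$\sum_\iota\nu_\iota v_\iota(K)\le C_2L^2,\qquad \max_\iota v_\iota(K)\le u_k,\tag{8}$$
where $C_2$ does not depend on $C_1$. At level $k_1$, this follows from Lemma 11 and $v_\iota\le2\sqrt n$.

Suppose (8) holds at level $k+1$. Since $v_\iota\ge0$, both the $\nu$-weighted and the $\pi^\tau$-weighted sums of $v_\iota(K^\tau)$ are at most $C_2L^2$. Convexity gives the first inequality at level $k$.

Since $v_\iota(K^\tau)\le u_{k+1}$, truncation does not increase the error, and $|\hat v^\tau_\iota-v_\iota(K^\tau)|\le u_k/8$. For $C_1\ge8C_2$ it follows that
$$\sum_\iota\pi^\tau_\iota\hat v^\tau_\iota\le u_k/4 .$$
Use $2^y\le1+y\le4^y$ on $[0,1]$. The total weight grows by a factor of at most $2^{1/(2q)}$ in each round. Comparing a single weight with the total gives
$$\frac1T\sum_\tau\hat v^\tau_\iota\le\frac{u_{k+1}\log_2|\mathcal I|}{T}+\frac{u_k}2\le\frac34u_k .$$
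By convexity, the output has $v_\iota\le\frac34u_k+\frac18u_k\le u_k$. This proves (8).

*The risk.* By (6) and (8), $\Delta(\hat K)\le CL^3\delta^s$ with probability at least $1-1/n$. Always $\Delta(\hat K)\le C$. Apply Lemma 9 conditionally on $\hat K$, using the remaining target observations. By (5),
$$\mathbb E\mathcal E\le C\big(n^{-1}+Dn^{-2}+L^6\delta^{2s}\big)\le CL^6n^{-\kappa_B}.$$

The dimension $p$ entered only through (4), which is trivial for $\alpha=0$. For an infinite class, run the procedure on the net. Replacing $R^*$ by a nearest net element changes $g\circ R^*$ by $O(1/n)$ in $L^2(P_{\mathcal S})$, and so changes $\Delta(\hat K)$ by $O(1/n)$. ∎

### A.5 Proofs of the Lower Bounds

We use constant scores. Let $\sigma$ be the logistic function and $q_{\mathcal T}=\mathbb E_{\mathcal T}Y$. In all instances below, $q_{\mathcal T}\in[0.4,0.6]$. The excess risk is then a Bernoulli Kullback–Leibler divergence, and Pinsker's inequality gives
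$$\mathcal E\ge2(\sigma(\hat\theta)-q_{\mathcal T})^2.$$

Le Cam's two-point argument with $r=1$ and $\eta=1/2\pm c/\sqrt n$ gives the lower bound $c/n$ for every $(P_{\mathcal S},\mathcal F)$. We may therefore assume that the exponent under consideration is less than one and that $n$ is large.

*The construction.* Let $J\ge1$ be an integer, let $t$ be a power of two, and let $H$ be a $t\times t$ Hadamard matrix. Choose congruent closed cubes
$$Q_{k,j,e}\subset[0,1]^p,\qquad k\le J,\quad j\le t,\quad e=\pm1,$$
whose side length and minimal separation are of order $(tJ)^{-1/p}$. Let $P_{\mathcal S}$ be uniform on their union. Choose points $u_{k,\pm1}\in[0,1]^d$ at mutual distance at least $cJ^{-1/d}$. For $l\le t$ define
$$R_l=u_{k,eH_{lj}},\qquad \psi_{lk}=eH_{lj}\qquad\text{on }Q_{k,j,e},$$
and let $\psi_{lk}$ vanish on cubes with a different first index. Each $R_l$ is constant on finitely many disjoint closed cubes, so it agrees with a ReLU network on the support. Put $\mathcal F=\{R_1,\dots,R_t\}$.

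The functions $\psi_{lk}$ are centered and orthogonal, with squared norm $1/J$. Let $\omega_{lk}$ be independent uniform signs, and put $\zeta_l=\sum_k\omega_{lk}\psi_{lk}$. Then $|\zeta_l|=1$ on the support, and $\zeta_l$ is a function of $R_l$. Orthogonality of the rows of $H$ gives $E_{R_l}\zeta_{l'}=0$ for $l'\ne l$.

Put $\Lambda=\sqrt{2(t-1)\log(16tJ)}$. For amplitudes $a,b>0$, draw $l$ uniformly and set
$$R^*=R_l,\qquad \eta\circ R_l=\tfrac12+a\zeta_l,\qquad
r=\begin{cases}1+b\sum_{l'}\zeta_{l'}&\text{if }\|\sum_{l'}\zeta_{l'}\|_\infty\le\Lambda+1,\\ 1&\text{otherwise.}\end{cases}\tag{9}$$
For each $l'$, the function $r_{R_{l'}}\circ R_{l'}$ equals $1+b\zeta_{l'}$ or $1$. Extend all these functions by smooth bumps with disjoint supports around the cubes and the points. This shows that Assumption 1 holds if
$$a\le cJ^{-\beta/d},\qquad b\le cJ^{-\gamma/d},\qquad b(\Lambda+1)\le c(tJ)^{-\alpha/p}.\tag{10}$$

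We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices $A_i$ with $\lambda_{\max}(A_i)\le M$,
$$\mathbb E\lambda_{\max}\Big(\sum_iA_i\Big)\le2\lambda_{\max}\Big(\sum_i\mathbb EA_i\Big)+M\log k.\tag{11}$$

**Lemma 13.** There is an absolute constant $c_0>0$ with the following property. Suppose $a\le0.1$, $b(\Lambda+1)\le1/2$, $nb^2\ge1$ and
$$a^2\Big(\frac{n^2b^2}{tJ}+\log(2tJ)\Big)\le c_0.\tag{12}$$
Then every original-space rule has expected excess risk at least $ca^2b^2$ under the prior (9).

*Proof.* *Step 1: reduction to a weighted mean.* If $\sum_iw_i>0$, put $v_i=w_i/\sum_jw_j$. Then $\sigma(\hat\theta)$ is $\sum_iv_iY_i$ clipped to $[\sigma(-1),\sigma(1)]\supset[0.3,0.7]$. Otherwise the objective is concave and $\hat\theta=\pm1$. In that case put $v_i=1/n$. In both cases $v$ depends only on the covariates and the seed, $\sum_iv_i=1$, and
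$$\mathcal E\ge2\min\{\Xi^2,0.01\},\qquad \Xi=\sum_iv_iY_i-q_{\mathcal T}.\tag{13}$$

Let $\Omega_l=\{\|\sum_{l'\ne l}\zeta_{l'}\|_\infty\le\Lambda\}$. Hoeffding's inequality and a union bound over the $tJ$ pairs $(k,j)$ give $P(\Omega_l)\ge7/8$. On $\Omega_l$, the first case of (9) applies for all values of the signs $\omega_{lk}$. Hence $q_{\mathcal T}=1/2+ab$, and
$$\Xi=\sum_iv_i\{Y_i-\eta(U_i)\}+a(Z_l-b),\qquad Z_l=\sum_iv_i\zeta_l(X_i).\tag{14}$$
The joint law of the signs, the covariates and the seed does not depend on the drawn index $l$. Steps 2 and 3 take place under this common law.

*Step 2: the posterior of the signs.* Let $\mathscr G_l$ be generated by the covariates, the seed and the signs $\omega_{l'k}$ with $l'\ne l$. On $\Omega_l$, the target likelihood factorizes over $k$, because the $\psi_{lk}$ have disjoint supports. Thus the signs $\omega_{lk}$ are independent given $\mathscr G_l$. Their conditional means $\tau_{lk}$ do not depend on the source covariates.

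Fix all signs except $\omega_{lk}$, within $\Omega_l$. Let $r_\pm\ge1/2$ be the two possible ratios, and let $f_\pm$ be the corresponding densities of the target sample. Then
$$\mathbb E\tau_{lk}^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le n\big\|\sqrt{r_+}-\sqrt{r_-}\big\|^2\le\frac{2nb^2}J .$$
By Markov's inequality, the event $\Omega_l'=\Omega_l\cap\{\sum_k\tau_{lk}^2\le16nb^2\}$ has probability at least $3/4$.

Put $\bar\zeta_l=\mathbf 1_{\Omega'_l}\sum_k\tau_{lk}\psi_{lk}$. These functions are orthogonal and bounded by one, and $\|\bar\zeta_l\|^2\le16nb^2/J$. On $\Omega_l'$,
$$\mathbb E[Z_l^2\mid\mathscr G_l]\le\Big(\sum_iv_i\bar\zeta_l(X_i)\Big)^2+\sum_k\Big(\sum_iv_i\psi_{lk}(X_i)\Big)^2.\tag{15}$$

*Step 3: small weights cannot serve most maps.* Let $\xi_i\in\mathbb R^{t+tJ}$ list the values $\bar\zeta_l(X_i)$ and $\psi_{lk}(X_i)$. The right sides of (15) sum over $l$ to
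$$\Big|\sum_iv_i\xi_i\Big|^2\le|v|^2\,\lambda_{\max}\Big(\sum_i\xi_i\xi_i^\top\Big).$$
Given the signs and the target sample, the $\xi_i$ are independent. They satisfy $|\xi_i|^2\le2t$ and $\mathbb E\xi_i\xi_i^\top\preceq(32nb^2/J)I$. By (11), (12) and Markov's inequality,
$$\frac1t\sum_lP\big(\Omega_l',\ |v|\le ab,\ |Z_l|>b/2\big)\le Ca^2\Big(\frac{n^2b^2}{tJ}+\log(2tJ)\Big)\le\frac14 .$$

*Step 4: the risk.* With probability at least $1/2$, therefore, $\Omega_l$ holds for the drawn index and either $|v|>ab$ or $|Z_l-b|\ge b/2$. Condition on such an outcome, leaving only the labels random. By (14),
$$\mathbb E\Xi^2\ge0.24|v|^2+a^2(Z_l-b)^2\ge0.24a^2b^2 .$$
The label noises are independent and bounded, with variances at least $0.24$. Hence $\mathbb E\Xi^4\le C(\mathbb E\Xi^2)^2$. The Paley–Zygmund inequality gives $\Xi^2\ge0.12a^2b^2$ with probability at least $c$. Now apply (13). ∎

In the three applications below, $c_1$ is a sufficiently small constant. The condition $nb^2\ge1$ holds for large $n$ because the exponent is less than one.

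*Proof of Theorem 5.* Put $\delta=n^{-2/(2s+d^*)}$ and $J=\lceil\delta^{-d}\rceil$. Let $t$ be the largest power of two not exceeding $\delta^{d-d^*}$. Then
$$1\le t\le\delta^{-2\gamma}\le n,\qquad tJ\asymp\delta^{-d^*},\qquad t\delta^{2\gamma}\asymp(tJ)^{-2\alpha/p}.$$
Take $a=c_1\delta^\beta$ and $b=c_1\delta^\gamma/\sqrt{\log n}$, so that (10) holds. Condition (12) holds because $n^2\delta^{2s+d^*}=1$ and $\delta^{2\beta}\log(2/\delta)$ is bounded. Lemma 13 gives the lower bound $c\delta^{2s}/\log n=cn^{-\kappa_B}/\log n$. ∎

*Proof of Proposition 4(3).* Take $t=1$, so that $\Lambda=0$. Put $\delta=n^{-2/(2s+d)}$, $J=\lceil\delta^{-d}\rceil$, $a=c_1\delta^\beta$ and $b=c_1\delta^\gamma$. Assumption 2 implies $d\alpha\le p\gamma$, which gives (10). Condition (12) holds as before. Lemma 13 gives $c\delta^{2s}=cn^{-\kappa_A}$. ∎

*Proof of Proposition 8.* For the upper bound, apply Lemma 9 to the projection onto $V_D$ with $D=n^{2p/(2\alpha+p)}$. By (4), $\Delta\le CD^{-\alpha/p}$.

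For the lower bound, take $t=1$, $J=\lceil D\rceil$, $a=c_1/\sqrt{\log n}$ and $b=c_1J^{-\alpha/p}$. Keep the data law (9). Replace the representation by the map that sends $\{\zeta_1=1\}$ and $\{\zeta_1=-1\}$ to two fixed points. Let $\mathcal F$ contain these maps for all $2^J$ sign vectors.

The response function and all latent ratios are then functions on two fixed points, so Assumption 1 holds. The class $\mathcal F$ does not depend on the drawn signs, and (12) is satisfied. Lemma 13 gives $ca^2b^2\asymp n^{-\kappa_\infty}/\log n$. ∎
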